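# Exchangeable copulas in nonparametric regression: generic identification and estimation without instruments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y=m(X)+\varepsilon$, where the real covariate $X$ may be endogenous and no instrument is available. Suppose that the copula of $(\varepsilon,X)$ is exchangeable but otherwise unknown, and that the copula and the marginals have smooth positive densities. For every such copula, a continuous $m$ is identified up to a constant, unless the error distribution function agrees on some interval with a member of one of countably many families with at most 22 parameters. Exceptions do exist.

Outside the exceptional set, and if the copula density does not factorize over the range considered, the problem is well posed. When $m$ has $\beta\ge2$ bounded derivatives on $[0,1]$, minimizing the asymmetry of the residuals recovers it, up to a constant, at the ordinary regression rate $n^{-\beta/(2\beta+1)}$ in $L^2[\alpha,1-\alpha]$, for all but at most two $\alpha$. Under further boundedness conditions, a linearly parametrized $m$ has a root-$n$ asymptotically normal estimator. The conclusions also hold for normal errors with any Frank or Plackett copula other than independence.

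**Keywords:** Copulas; Empirical processes; Endogeneity; Exchangeability; Identification; Nonparametric regression.

**MSC Classification:** Primary: 62G08, Secondary: 62G20, 62H05, 62E10

## 1 Introduction

Let a response $Y$ and a real covariate $X$ be linked by
$$Y=m(X)+\varepsilon,\qquad (\varepsilon,X)\sim C(F(\cdot),F_X(\cdot)),\tag{1.1}$$
where the function $m$, the copula $C$ and the marginals $F$ and $F_X$ are unknown. We ask whether $m$ can be recovered when neither the mean nor the median of $\varepsilon$ given $X$ is specified.

The question arises from Braekers and Van Keilegom (2009). They introduced (1.1), with a parametric copula, as a compromise between independent and unrestricted errors, and they fixed $m$ by requiring $\mathrm{med}(\varepsilon|X)=0$. This forces $\mathrm{med}(U|V)=1/2$ for $(U,V)\sim C$. Most familiar copulas violate this condition, so they had to be distorted before use. The condition also excludes a leading source of dependence, namely an omitted variable that shifts both $X$ and $Y$. Once it is dropped, $X$ is endogenous. The usual remedy is then an instrument, at the price of an ill-posed inverse problem (Newey and Powell (2003), Hall and Horowitz (2005)).

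Some restriction is needed, because every candidate $\mu$ gives a pair $(Y-\mu(X),X)$ with some copula. We replace both the median condition and the parametric family by exchangeability:
$$C(u,v)=C(v,u).\tag{1.2}$$
This holds for the Gaussian, Student and Plackett copulas, for all Archimedean copulas, and for their mixtures. With $Q=F^{-1}$ and $g_0=Q\circ F_X$, the model becomes
$$Y=m(X)+g_0(X'),\qquad (X,X')\text{ exchangeable},\tag{1.3}$$
where $X'$ is unobserved. We say that $m$ is *identified* if every continuous $\mu$ for which $(Y-\mu(X),X)$ has an exchangeable copula differs from $m$ by a constant. No regularity is required of the competing copula. After a normalization such as $\mathrm{med}(\varepsilon)=0$, the law of $(X,Y)$ then determines $m$, $F$ and $C$. In particular, it reveals whether $X$ is endogenous.

Our main result assumes smooth positive densities. It says that for *every* exchangeable copula, identification can fail only if $F$ belongs locally to one of countably many finite-dimensional families. Outside these families, and if the copula density does not factorize, we estimate $m$ on interior intervals at the rate that Stone (1982) found for exogenous covariates. Thus symmetry of the copula can replace an instrument without a loss in rate.

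Copulas were proposed as a substitute for instruments by Park and Gupta (2012), whose main specification has a linear $m$, a Gaussian copula and normal errors. See Yang, Qian and Xie (2022) and Hu, Qian and Xie (2025) for extensions, and Breitung, Mayer and Wied (2024) for asymptotic theory. Dong, Gao, Linton and Peng (2026) place $E(\varepsilon|X)$ in a subspace that excludes the regression function. These methods separate $m$ from $E(\varepsilon|X)$ by functional form, which is impossible when $m$ is unrestricted. Altonji and Matzkin (2005) use a different kind of exchangeability, among the observed members of a group. We know of no earlier identification result for (1.1)–(1.2).

The idea of deriving a differential equation from two competing representations comes from Hoyer et al. (2009) and Zhang and Hyvärinen (2009), who used it to decide causal direction under independent noise. Our estimators follow the minimum distance principle of Manski (1983). One of them minimizes the symmetry statistic of Genest, Nešlehová and Quessy (2012).

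Section 2 defines the estimators, and Section 3 states the results. Section 4 gives examples on both sides of the identification boundary. All proofs are in the Appendix.

## 2 The proposed estimators

Let $(X_i,Y_i)$, $i=1,\dots,n$, be an i.i.d. sample from (1.1)–(1.2), with $X$ supported on $[0,1]$. Fix an integer $\beta\ge2$, a bound $B\ge1$ and a *window* $I=[\alpha,1-\alpha]$, where $0<\alpha<1/2$. Write $\|\phi\|_{(j)}=\max_{i\le j}\|\phi^{(i)}\|_\infty$ for the norm of $W^{j,\infty}$.

Let $\mathcal M$ be the set of functions $\mu$ on $[0,1]$ with $\|\mu\|_{(\beta)}\le B$. Let $\mathcal G$ be the set of nondecreasing $g:[0,1]\to[-\infty,\infty]$ with $g(1)=\infty$ whose restriction to $I$ satisfies $\|g\|_{(\beta+1)}\le B$ and $g'\ge1/B$. Put
$$\hat H_{\mu,g}(s,t)=\frac1n\sum_{i=1}^n1\{X_i\le s,\ Y_i-\mu(X_i)\le g(t)\},\qquad \hat A_{\mu,g}(s,t)=\hat H_{\mu,g}(s,t)-\hat H_{\mu,g}(t,s).$$
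By (1.3), $A_{\mu,g}=E\hat A_{\mu,g}$ vanishes at $(m,g_0)$. To measure local asymmetry, take an integer $N\asymp n^{1/(2\beta+1)}$, set $x_j=\alpha+j(1-2\alpha)/N$, and define
$$D_N(A)^2=\sup_{t\in I}\ N\sum_{j=1}^N\{A(x_j,t)-A(x_{j-1},t)-A(x_j,\alpha)+A(x_{j-1},\alpha)\}^2 .$$
The estimator $(\hat m,\hat g)$ is any element of $\mathcal M\times\mathcal G$ that minimizes, to within $n^{-1/2}$,
$$\|\hat A_{\mu,g}\|_\infty+D_N(\hat A_{\mu,g}).\tag{2.1}$$

If $m=\theta_0^\top\psi$ for a known vector of functions $\psi$, with the intercept absorbed in $\varepsilon$, no smoothing is needed. Let $C_\theta$ be the copula of $(X,Y-\theta^\top\psi(X))$, and let $\hat C_\theta$ be the empirical copula, that is, the joint empirical distribution function evaluated at the marginal empirical quantiles. Put $\Delta_\theta(u,v)=C_\theta(u,v)-C_\theta(v,u)$, define $\hat\Delta_\theta$ likewise, and let
$$\hat\theta=\operatorname{argmin}_{\theta\in\Theta}\int_0^1\!\!\int_0^1\hat\Delta_\theta(u,v)^2\,du\,dv.\tag{2.2}$$

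**Remark 2.1.** Neither criterion uses a copula family or an estimate of a density. Both are nonconvex, and we do not study their computation.

## 3 Identification and asymptotic properties

"Smooth" means infinitely differentiable. We use the following conditions.

(A1) $X$ has a smooth positive density $f_X$ on $(0,1)$, and $m$ is continuous on $(0,1)$.

(A2) $F$ has a smooth positive density $f$ on $\mathbb R$.

(A3) $C$ is exchangeable and absolutely continuous, with a smooth positive density $c$ on $(0,1)^2$.

(A4) $m\in\mathcal M$ and $g_0\in\mathcal G$.

(A5) (i) $m=\theta_0^\top\psi$, with $\theta_0$ interior to the compact set $\Theta$. The vector $\psi$ is continuous on $[0,1]$, and no nontrivial linear combination of its components is constant on $I$.
(ii) $f$ is bounded, and $c$ is bounded on $[\delta,1-\delta]\times(0,1)$ for every $\delta>0$.

These conditions allow $c$ to be unbounded at the corners, as it is for the Gaussian, Student, Clayton and Gumbel copulas.

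Rates require a first-order version of identification. Let $\lambda=\log c$, with subscripts denoting partial derivatives, and put
$$J=f\circ Q,\qquad \sigma(u,v)=J'(u)+J(u)\lambda_1(u,v),\qquad \bar I=F_X(I).$$
Thus $\sigma(u,v)$ is the logarithmic derivative, at $Q(u)$, of the density of $\varepsilon$ given $F_X(X)=v$.

(R) (i) For every $v\in\bar I$, the function $\sigma(\cdot,v)$ is not constant on $\bar I$.
(ii) If $h\in L^2(\bar I)$, $k\in H^1(\bar I)$ and
$$h(v)\sigma(u,v)+k'(u)+k(u)\lambda_1(u,v)\tag{3.1}$$
is symmetric in $(u,v)$ a.e. on $\bar I^2$, then $h$ is constant.

Finally, call a set of distribution functions *$d$-thin* if there are countably many smooth maps $G_j:U_j\times I_j\to\mathbb R$, with $U_j\subset\mathbb R^d$ open and $I_j$ an open interval, such that each member of the set coincides on some $I_j$ with some $G_j(\xi,\cdot)$.

**Theorem 3.1** *For every copula $C$ satisfying (A3) there is a 22-thin set $\mathcal E_C$, depending only on $C$, with the following property. If (A1) and (A2) hold and $F\notin\mathcal E_C$, then*

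*(a) $m$ is identified;*

*(b) (R) holds for every window such that $\lambda_{12}$ is not identically zero on $\bar I^2$.*

If $c$ is real analytic and $C$ is not the independence copula, then (b) covers all windows. The number 22 has not been optimized.

**Corollary 3.2** *Let $C$ satisfy (A3). Let $F_1,\dots,F_q$, $q\ge24$, satisfy (A2) and be linearly independent on every interval. Then the probability vectors $\pi$ with $\sum_i\pi_iF_i\in\mathcal E_C$ form a set of Hausdorff dimension at most 22, which is therefore null in the simplex.*

The $F_i$ may be any distinct normal laws, including centred ones. They may also be the powers $F,F^2,\dots,F^{24}$ of any $F$ satisfying (A2), so every such $F$ is a total variation limit of laws outside $\mathcal E_C$. The next result involves no exceptional set.

**Theorem 3.3** *Assume (A1) and (A3), and let $\varepsilon$ be normal. If $\lambda$ extends continuously to $[0,1]^2$ and $c(0,\cdot)\not\equiv c(1,\cdot)$, then $m$ is identified. If, in addition, $\lambda$ is real analytic on a neighbourhood of $[0,1]^2$, then (R) holds for every window.*

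**Theorem 3.4** *Assume (A1)–(A4) and that $m$ is identified. Let $\hat b$ be the average of $\hat m-m$ over $I$.*

*(a) $\sup_{[0,1]}|\hat m-m-\hat b|\to0$ in probability.*

*(b) If (R) holds, and $\alpha$ avoids a set of at most two values determined by $C$ and $F_X$, then*
$$\|\hat m-m-\hat b\|_{L^2(I)}=O_P\big(n^{-\beta/(2\beta+1)}\big).$$
*For a fixed law of $(X,\varepsilon)$, both statements are uniform in $m\in\mathcal M$.*

**Theorem 3.5** *Assume (A1)–(A3), (A5), (R) and that $m$ is identified. Then $\dot\Delta=\partial_\theta\Delta_\theta|_{\theta_0}$ exists, $\Gamma=\iint\dot\Delta\dot\Delta^\top$ is nonsingular, and*
$$n^{1/2}(\hat\theta-\theta_0)\xrightarrow{d}N(0,\Gamma^{-1}V\Gamma^{-1}),\qquad V=\mathrm{Var}\iint\dot\Delta(u,v)\{\mathbb C(u,v)-\mathbb C(v,u)\}\,du\,dv .$$
*Here $\mathbb C(u,v)=\mathbb B(u,v)-\partial_uC(u,v)\mathbb B(u,1)-\partial_vC(u,v)\mathbb B(1,v)$, and $\mathbb B$ is the $C$-Brownian bridge.*

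**Remark 3.1.** Suppose that $\sup_{v\in\bar I}\int\sigma(u,v)^2c(u,v)\,du<\infty$. Then the rate in Theorem 3.4 cannot be improved uniformly over $\mathcal M$, even if the law of $(X,\varepsilon)$ is known. To see this, place on each of the $N$ cells a smooth bump with integral zero and height $\pm\gamma N^{-\beta}$, with $\gamma$ small. Changing one sign moves the law of an observation by $O(\gamma^2/n)$ in squared Hellinger distance. Assouad's lemma (Tsybakov (2009), Theorem 2.12) then gives the lower bound.

**Remark 3.2.** Condition (R) always fails under independence. Indeed, $h=J'$ and $k=0$ make (3.1) symmetric, so either (i) or (ii) is violated. In that case we prove identification and consistency for $F\notin\mathcal E_C$, but no rate. We also claim no uniformity as $F$ approaches $\mathcal E_C$.

## 4 Examples

**Normal errors.** The Frank and Plackett densities are positive and analytic on a neighbourhood of the closed square. Except at independence, they satisfy $c(0,0)\ne c(1,0)$. Theorem 3.3 therefore covers the error law and the copulas in the simulations of Braekers and Van Keilegom (2009), with the copulas left undistorted.

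The Gaussian copula behaves differently. With normal errors, $\varepsilon$ and $Z=\Phi^{-1}(F_X(X))$ are jointly normal, and so are $\varepsilon-\gamma Z$ and $Z$ for every $\gamma$. Hence the main specification of Park and Gupta (2012) is one of the exceptions, and it cannot do without a restriction on $m$. By Corollary 3.2, almost every mixture of 24 given distinct normal laws restores identification.

**Independent errors.** For $a,b>0$, let the positive pair $(S,S')$ have a density proportional to
$$(ss')^{a-1}e^{-s-s'-ss'}\qquad\text{or}\qquad(ss')^{a-1}(1+s+s'+2ss')^{-a-b}.$$
Put $h(S)=\log(1+S)$ in the first case and $h(S)=\log\{(1+2S)/(1+S)\}$ in the second. Then $\varepsilon=\log S'+h(S)$ is independent of $S$, and $e^\varepsilon$ is gamma or beta prime distributed. The pair $(\varepsilon-h(S),S)$ also has an exchangeable copula. So identification fails when $X$ is an increasing function of $S$.

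Under independence, any failure of identification yields a smooth additive noise model for $(g(X),g(X'))$ that holds in both directions, in the notation of Lemma A.2 below. Suppose that $(\log f)''$ has only isolated zeros. Corollary 9 of Zhang and Hyvärinen (2009) then says that $\varepsilon$ is, up to an affine map, normal or of one of these two types.

## Appendix: Proofs

Let $p(s,y)=c(F(y),F_X(s))f(y)f_X(s)$ be the density of $(X,\varepsilon)$, and put $L=\log p$ and $M=\log f$. The letter $K$ denotes constants that may change from line to line. Identification is unaffected when $X$ is replaced by $F_X(X)$. Until the end of the proof of Theorem 3.3 we therefore take $X$ uniform, so that
$$L(s,y)=\lambda(F(y),s)+M(y).$$

**Lemma A.1** *Let $W$ be a smooth vector field on an open set $\Omega\subset\mathbb R^d$, with first component $W_1>0$. The set of $F$ for which some integral curve of $W$ satisfies $w_2=F(w_1)$ on an interval is $d$-thin.*

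**Proof.** Let $\varphi(\tau,\xi)$ be the flow of $W/W_1$. Cover $\Omega$ by countably many open sets $U_j$ on which the flow exists for $|\tau|<\delta_j$. The given curve passes through a point $\xi$ of some $U_j$ whose first coordinate $r$ is rational. Then $F(y)=\varphi_2(y-r,\xi)$ on an interval around $r$ with rational end points. There are countably many choices of $j$, $r$ and this interval. ∎

**Lemma A.2** *Let $h$ be continuous on $(0,1)$, and suppose that $(\varepsilon-h(X),X)$ has an exchangeable copula. Let $g$ be the quantile function of $\varepsilon-h(X)$, and put $X'=g^{-1}(\varepsilon-h(X))$. Then $g$ and $h$ are smooth, $g'>0$, and $g$ maps $(0,1)$ onto $\mathbb R$. Moreover, with $a=\log g'$, for all $s,t\in(0,1)$,*
$$L(s,y)+a(t)=L(t,z)+a(s),\qquad y=g(t)+h(s),\quad z=g(s)+h(t).\tag{A.1}$$

**Proof.** The density $\int p(s,e+h(s))\,ds$ of $\varepsilon-h(X)$ is bounded away from zero on compact sets. Hence $g$ is a locally Lipschitz homeomorphism onto $\mathbb R$. The exchangeable pair $(X,X')$ has density $p(s,y)g'(t)$, so $p(s,y)g'(t)=p(t,z)g'(s)$ a.e. Fix a $t$ with $0<g'(t)<\infty$ for which this holds for a.e. $s$. We see that $g'$ agrees a.e. with a positive continuous function. Thus $g$ is $C^1$ and (A.1) holds everywhere.

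Fix $s_0$. By Fatou's lemma $p(s_0,\cdot)$ is integrable, so $L(s_0,\cdot)$ is not affine. Since $g$ is onto, there are $t_1,t_2$ at which $L_2(s_0,g(t)+h(s_0))$ takes different values. Subtracting (A.1) at $t_1$ and $t_2$ removes $a(s)$. By the implicit function theorem and the continuity of $h$, $h(s)$ is a smooth function of $(s,g(s))$ near $s_0$. Now (A.1) at $t_1$ is a smooth differential equation for $g$. Hence $g$ and $h$ are smooth. ∎

**Proof of Theorem 3.1.** We construct $\mathcal E_C$ as a finite union of thin sets.

First suppose that $L(s,y)=\gamma_0+\gamma_1y$ on an interval, for some $s$. On that interval $F'=e^{\gamma_0+\gamma_1y}/c(F,s)$. Here and below we treat parameters as coordinates with derivative zero. Lemma A.1 then shows that such $F$ form a 5-thin set. We include this set in $\mathcal E_C$ and assume from now on that
$$\text{no }L(s,\cdot)\text{ is affine on an interval.}\tag{A.2}$$
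This already gives (R)(i).

*(a)* Suppose that $m$ is not identified. Then Lemma A.2 applies with a nonconstant $h=\mu-m$. Put $\rho=h'/g'$.

*Case 1: $\rho$ is neither identically $1$ nor identically $-1$.* Consider the open set
$$\{(s,t):\rho(t)\ne0,\ \rho(s)\rho(t)\ne1\}.$$
It is nonempty. Indeed, $\rho(t)\neq0$ for some $t$, and if $\rho(s)\rho(t)=1$ for all $s$, then $\rho$ is a constant with square one. By (A.2), the set contains a point $(s_0,t_0)$ at which $L_{22}(s,y)\ne0$.

Fix $t=t_0$ and let $s$ vary near $s_0$. Let $w(s)\in\mathbb R^{19}$ consist of the eleven functions
$$z,\ F(z),\ M(z),\ M'(z),\ M''(z),\quad y,\ F(y),\ M(y),\ M'(y),\ M''(y),\quad s,$$
and of the eight constants $t_0$, $g^{(j)}(t_0)$ for $1\le j\le4$, and $h^{(j)}(t_0)$ for $1\le j\le3$. Call a quantity *known* if it is given by a smooth function of $w$ that depends only on $C$. We show that $w'(s)$ is known.

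Since $F'=e^M$, the first three derivatives of $F$ at $y$ and $z$ are known. So are all partial derivatives of $L$ of order at most three at $(s,y)$ and $(t,z)$, except $L_{222}$, which is $M'''$ plus a known quantity. By (A.1),
$$dz/ds=g'(s)=g'(t)\exp\{L(s,y)-L(t,z)\}$$
is known and positive. Applying $\partial_s\partial_t$ to (A.1) gives
$$g'(t)\{L_{12}(s,y)+L_{22}(s,y)h'(s)\}=g'(s)\{L_{12}(t,z)+L_{22}(t,z)h'(t)\}.$$
As $L_{22}(s,y)\ne0$, the derivative $dy/ds=h'(s)$ is known. Next, applying $\partial_t^3$ and $\partial_s\partial_t^2$ to (A.1) shows that
$$g'(t)^3M'''(y)-h'(t)^3M'''(z)\qquad\text{and}\qquad g'(t)^2h'(s)M'''(y)-h'(t)^2g'(s)M'''(z)$$
are known. The determinant of this linear system is
$$g'(t)^2h'(t)^2\{h'(s)h'(t)-g'(s)g'(t)\}\ne0 .$$
Hence $M'''(y)$ and $M'''(z)$ are known.

It follows that $w'=W(w)$ for a vector field $W$ that depends only on $C$. It is smooth on the open set where the expressions above are defined, $g'(t)>0$, and the two divisors are nonzero. By Lemma A.1, the $F$ arising in Case 1 form a 19-thin set.

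*Case 2: $h=\pm g+b$ for a constant $b$.* Put $G=g(X)$, so that $\varepsilon=g(X')\pm G+b$. Let $P_u$ be the distribution function of $X$ given $F(\varepsilon)=u$. It depends only on $C$, and for a.e. $u$ it is a homeomorphism of $(0,1)$.

For the upper sign, exchanging $X$ and $X'$ shows that $(G,\varepsilon)$ has the law of $(\varepsilon-b-G,\varepsilon)$. So the decreasing map $g^{-1}(Q(u)-b-g)$ preserves $P_u$, and it must equal $R_u=P_u^{-1}(1-P_u)$.

For the lower sign, $(G,\varepsilon)$ has the law of $(G+\varepsilon-b,2b-\varepsilon)$. So the increasing map $g^{-1}(Q(u)-b+g)$ carries $P_u$ to $P_{1-u}$, and it must equal $R_u=P_{1-u}^{-1}\circ P_u$.

In both cases, for a.e. $u$,
$$g\circ R_u=Q(u)-b\mp g,$$
where $R_u$ depends only on $C$ and the sign. Let $(Q_i,g_i,b_i)$, $i=1,2$, be two solutions with the same sign, and put $\chi=g_2\circ g_1^{-1}$. Then
$$\chi(Q_1(u)-b_1\mp x)=Q_2(u)-b_2\mp\chi(x)$$
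for all $x$ and, by continuity, for all $u$. Differentiate in $x$. Since $Q_1$ is onto $\mathbb R$, $\chi'$ is constant. Therefore $Q_2$ is an affine function of $Q_1$. Case 2 thus contributes at most two location–scale families.

*(b)* Suppose that (3.1) is symmetric with $h$ nonconstant. Then, a.e. on $\bar I^2$,
$$h(v)\sigma(u,v)+k'(u)-h(u)\sigma(v,u)=k'(v)+k(v)\lambda_1(v,u)-k(u)\lambda_1(u,v).\tag{A.3}$$
Call $v$ *admissible* if (A.3) holds for a.e. $u\in\bar I$. Almost every $v\in\bar I$ is admissible.

Suppose first that $h$, $1$ and $\sigma(\cdot,u_0)$ are linearly independent in $L^2(\bar I)$ for some $u_0\in\bar I$. Then there are admissible $v_1,v_2,v_3$ such that the matrix with rows $(h(v_j),1,-\sigma(v_j,u))$ is invertible at $u_0$, and hence near $u_0$. The equations (A.3) at $v_1,v_2,v_3$ form a linear system with this matrix for $(J'(u),k'(u),h(u))$. Solving it expresses $J'(u)$ and $k'(u)$ as smooth functions of $u$, $J(u)$, $k(u)$ and the 18 constants
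$$v_j,\ h(v_j),\ J(v_j),\ J'(v_j),\ k(v_j),\ k'(v_j),\qquad j=1,2,3 .$$
These functions depend only on $C$. The resulting differential equations hold a.e. on an interval, and hence everywhere on it, because $J$ and $k$ are absolutely continuous. Add the equation $Q'=1/J$, and apply Lemma A.1 with $w_1=Q(u)$ and $w_2=u$. This places $F$ in a 22-thin set.

Otherwise, $\sigma(\cdot,u)\in\mathrm{span}\{1,h\}$ for all $u\in\bar I$. Since $\lambda_{12}\not\equiv0$, there are $u_0,u_1\in\bar I$ such that $D=\lambda_1(\cdot,u_1)-\lambda_1(\cdot,u_0)$ has no zero on some subinterval of $\bar I$. The functions $1$, $\sigma(\cdot,u_0)$ and $JD=\sigma(\cdot,u_1)-\sigma(\cdot,u_0)$ lie in a plane. Hence
$$\gamma_0+\gamma_1\{J'+J\lambda_1(\cdot,u_0)\}+\gamma_2JD=0$$
with coefficients not all zero. If $\gamma_1\ne0$, this is a differential equation for $J$. If $\gamma_1=0$, then $JD$ is constant, so $J'=-JD'/D$ on the subinterval. Either way, Lemma A.1 places $F$ in an 8-thin set that depends only on $C$. ∎

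**Proof of Corollary 3.2.** In each $I_j$ choose $y_1,\dots,y_q$ such that the matrix $(F_i(y_l))$ is invertible. If $\sum_i\pi_iF_i=G_j(\xi,\cdot)$ on $I_j$, then $\pi$ is a fixed smooth function of $\xi\in U_j\subset\mathbb R^{22}$. A countable union of such images has dimension at most 22. ∎

**Proof of Theorem 3.3.** We may take $F=\Phi$. Let $h$ be as in Lemma A.2, and suppose that it is not constant. Put $x=g(s)$, $x'=g(t)$ and $D=h\circ g^{-1}$. Expanding the squares in (A.1) gives, for some function $b$,
$$xD(x')-x'D(x)+\Xi(x,x')=b(x)-b(x'),\tag{A.4}$$
where
$$\Xi(x,x')=\lambda(\Phi(x'+D(x)),s)-\lambda(\Phi(x+D(x')),t)$$
is bounded. Subtracting (A.4) at $x_1$ and $x_2$ shows that $(x_1-x_2)D(x')-x'\{D(x_1)-D(x_2)\}$ is bounded in $x'$. Every chord of $D$ therefore has the same slope $\lim_{x'\to\infty}D(x')/x'$. So $D$ is affine, and its slope is not zero.

Now (A.4) reads $\Xi(x,x')=b_1(x)-b_1(x')$ for some function $b_1$. Let $x'\to\pm\infty$. The second term of $\Xi$ tends to a corner value of $\lambda$ that does not depend on $x$. Hence both $\lambda(1,s)$ and $\lambda(0,s)$ equal $b_1(x)$ up to constants. The probability densities $c(1,\cdot)$ and $c(0,\cdot)$ are then proportional, and so equal. This contradiction proves identification.

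Now let $\lambda$ be analytic. The function $\sigma(u,v)=-Q(u)+J(u)\lambda_1(u,v)$ is analytic and unbounded in $u\in(0,1)$. It is therefore constant on no interval, which gives (R)(i).

Let $(h,k)$ solve (A.3). For each $u_0\in(0,1)$ there are admissible $v_1,v_2$ with $\sigma(v_1,u_0)\ne\sigma(v_2,u_0)$. Near $u_0$, the equations (A.3) at $v_1,v_2$ express $h(u)$ and $k'(u)$ as affine functions of $k(u)$ with analytic coefficients. Taking $u_0\in\bar I$ shows that $h$ and $k$ are analytic on $\bar I$. Equation (A.3) persists under analytic continuation. If the maximal interval of continuation had an end point $u_0\in(0,1)$, this linear differential equation would continue $h$ and $k$ past it. Hence (A.3) holds on $(0,1)^2$.

Choose $v_1,v_2$ so far apart that $|\sigma(v_1,u)-\sigma(v_2,u)|\ge1$ for all $u$. Then $|k'|\le K(1+|Q|+|k|)$. Since $Q$ is integrable, $k$ is bounded by Gronwall's inequality. For arbitrary $v_1,v_2$, subtract the two equations (A.3) and divide by $-Q(u)$. As $u\to i\in\{0,1\}$, we get
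$$h(v_1)-h(v_2)=-\frac{h(u)}{Q(u)}\{\sigma(v_1,u)-\sigma(v_2,u)\}+o(1).$$
The special pair shows that $-h(u)/Q(u)$ has a finite limit $\gamma_i$. Arbitrary pairs then give $h=\gamma_i\sigma(\cdot,i)+\text{const}$ for $i=0,1$. Comparing the unbounded terms yields $\gamma_0=\gamma_1$.

If this common value were nonzero, $J\{\lambda_1(\cdot,1)-\lambda_1(\cdot,0)\}$ would be constant. The constant would be zero, because $J(0+)=0$. Again $c(\cdot,1)=c(\cdot,0)$ would follow. So $\gamma_0=0$, and $h$ is constant. ∎

We now return to a general $F_X$. For $s,t\in I$, define
$$\Psi(h,g)(s,t)=\int_{g(\alpha)+h(s)}^{g(t)+h(s)}p(s,y)\,dy-g'(s)\int_\alpha^tp(r,g(s)+h(r))\,dr .$$
With $h=\mu-m$, the $j$-th increment in $D_N(A_{\mu,g})$ equals $\int_{x_{j-1}}^{x_j}\Psi(h,g)(s,t)\,ds$. Let $\Pi_N$ denote averaging in $s$ over each cell. Then, for every constant $b$,
$$\|\Pi_N\Psi(h,g)\|_2\le D_N(A_{\mu,g}),\qquad \Psi(h-b,g+b)=\Psi(h,g).\tag{A.5}$$
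In (A.5) and in the next lemma, norms are taken on $I$ or $I^2$.

**Lemma A.3** *Assume (A1)–(A3) and (R), and let $\alpha$ avoid a set of at most two values determined by $C$ and $F_X$. For each $B'$ there are $\delta>0$, $K$ and $N_0$ such that*
$$\|h\|_2\le K\{\|\Pi_N\Psi(h,g)\|_2+N^{-\beta}\}$$
*whenever $N\ge N_0$, $\int_Ih=0$, $\|h\|_{(\beta)}+\|g\|_{(\beta+1)}\le B'$ and $\|h\|_\infty+\|g-g_0\|_{(1)}\le\delta$.*

**Proof.** Put $\|(h,\kappa)\|=\|h\|_2+\|\kappa\|_{H^1}$. The linearization of $\Psi$ at $(0,g_0)$ is
$$\begin{aligned}T(h,\kappa)(s,t)={}&\Big[p(s,g_0(r))\{h(s)+\kappa(r)\}\Big]_{r=\alpha}^{r=t}-\kappa'(s)\int_\alpha^tp(r,g_0(s))\,dr\\&-g_0'(s)\int_\alpha^tp_2(r,g_0(s))\{h(r)+\kappa(s)\}\,dr .\end{aligned}$$
It vanishes if and only if
$$\partial_t[p(s,g_0(t))\{h(s)+\kappa(t)\}]\quad\text{is symmetric in }(s,t).\tag{A.6}$$
In the variables $u=F_X(t)$ and $v=F_X(s)$, with $k(u)=J(u)\kappa(t)$, this is the symmetry of (3.1).

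*Step 1: null directions.* Let $\mathcal K_\alpha$ be the space of $k$ corresponding to solutions of $T(0,\kappa)=0$. These are the solutions of
$$\partial_u\{c(u,v)k(u)\}=\partial_v\{c(u,v)k(v)\}\quad\text{on }\bar I^2.\tag{A.7}$$
For fixed $v$, this is a linear differential equation in $u$, so $k$ is smooth. Taking $v=v_*=F_X(1/2)$ extends $k$ to $(0,1)$ and determines it from $k(v_*)$ and $k'(v_*)$. The $\mathcal K_\alpha$ are thus nested subspaces of one two-dimensional space. Except for at most two values of $\alpha$, we have $\mathcal K_\alpha=\mathcal K_{\alpha'}$ for some $\alpha'<\alpha$. Then (A.7) holds on a neighbourhood of $\bar I^2$.

For small $k\in\mathcal K_\alpha$, let $\varphi_\tau$ be the flow of $k$. By (A.7), for $u,v\in\bar I$, the expression
$$c(\varphi_\tau(u),\varphi_{1-\tau}(v))\,\varphi_\tau'(u)\,\varphi_{1-\tau}'(v)$$
has derivative zero in $\tau\in[0,1]$. Comparing $\tau=0$ and $\tau=1$ shows that $c(\varphi_1(u),v)\varphi_1'(u)$ is symmetric. Hence $g_k=Q\circ\varphi_1\circ F_X$ satisfies $\Psi(0,g_k)=0$.

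The map $k\mapsto g_k$ is smooth. Its derivative at zero, $k\mapsto(k/J)\circ F_X$, is an isomorphism onto $\mathcal N=\{\kappa:T(0,\kappa)=0\}$. Apply the inverse function theorem to the $L^2$ projection of $g_k$ on $\mathcal N$. For small $\delta$, it gives a $k$ such that $\kappa=g-g_k$ is orthogonal to $\mathcal N$ and $\|g_k-g_0\|_{(\beta+1)}\le K\delta$.

*Step 2: a lower bound for $T$.* Write $T=T_0+T_1$, where
$$T_0(h,\kappa)(s,t)=h(s)\Big[p(s,g_0(r))\Big]_{r=\alpha}^{r=t}-\kappa'(s)\int_\alpha^tp(r,g_0(s))\,dr .$$
The operator $T_1$ is compact, since it involves $\kappa$ only undifferentiated and $h$ only under an integral with a bounded kernel.

By exchangeability, the $t$-derivatives of the two coefficients in $T_0$ are
$$p_2(s,g_0(t))g_0'(t)\qquad\text{and}\qquad p(s,g_0(t))g_0'(t)/g_0'(s).$$
By (R)(i), these are linearly independent for each $s\in I$. The Gram matrix of the two coefficients is therefore positive definite, and it is continuous in $s$. So $\|h\|_2+\|\kappa'\|_2\le K\|T_0(h,\kappa)\|_2$, and
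$$\|(h,\kappa)\|\le K\{\|T(h,\kappa)\|_2+\|T_1(h,\kappa)\|_2+\|\kappa\|_2\}.\tag{A.8}$$

By (R)(ii), $T$ is injective on the closed subspace $\mathcal Z=\{\int_Ih=0,\ \kappa\perp\mathcal N\}$. Suppose that unit vectors in $\mathcal Z$ had images under $T$ tending to zero. By compactness and (A.8), a subsequence would be Cauchy, and its limit would contradict injectivity. Hence, for some $c_0>0$,
$$\|T(h,\kappa)\|_2\ge c_0\|(h,\kappa)\|\quad\text{on }\mathcal Z.\tag{A.9}$$

*Step 3: remainders.* Take $\kappa=g-g_k$ from Step 1. Then $\Psi(h,g)=\int_0^1\frac{d}{d\tau}\Psi(\tau h,g_k+\tau\kappa)\,d\tau$. The integrand has the same form as $T(h,\kappa)$, with coefficients that converge uniformly to those of $T$ as $\delta\to0$. For small $\delta$, therefore,
$$\|\Psi(h,g)-T(h,\kappa)\|_2\le\tfrac{c_0}4\|(h,\kappa)\|.\tag{A.10}$$
Poincaré's inequality on each cell gives
$$\|(1-\Pi_N)T(h,\kappa)\|_2\le KN^{-1}\{\|h'\|_2+\|\kappa''\|_2+\|(h,\kappa)\|\}.$$
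We use the interpolation inequality
$$\|\phi'\|_2\le K\{\eta^{-1}\|\phi\|_2+\eta^{\beta-1}\|\phi^{(\beta)}\|_2\},\qquad0<\eta\le1,$$
for $\phi=h$ and $\phi=\kappa'$, with $\eta=N_0/N$. For a large fixed $N_0$, this yields
$$\|(1-\Pi_N)T(h,\kappa)\|_2\le\tfrac{c_0}4\|(h,\kappa)\|+KN^{-\beta}.\tag{A.11}$$
By (A.9)–(A.11), $\|\Pi_N\Psi(h,g)\|_2\ge\frac{c_0}2\|(h,\kappa)\|-KN^{-\beta}$. ∎

**Proof of Theorem 3.4.** All bounds below are taken over $h=\mu-m\in2\mathcal M$ and $g\in\mathcal G$, and they involve only the $(X_i,\varepsilon_i)$. This gives the uniformity in $m$. Probabilities are outer probabilities where necessary.

*Step 1: the stochastic term.* We claim that
$$\sup_{\mu,g}D_N(\hat A_{\mu,g}-A_{\mu,g})=O_P\big((N/n)^{1/2}\big).\tag{A.12}$$
Write the Euclidean norm in $D_N$ as a supremum over unit vectors $w$, and split $w$ into its positive and negative parts. It then suffices to show that the empirical process is $O_P(1)$, uniformly over the functions
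$$\sum_jw_j1\{x_{j-1}<X\le x_j,\ g(\alpha)<\varepsilon-h(X)\le g(t)\}$$
and
$$\sum_jw_j1\{\alpha<X\le t,\ g(x_{j-1})<\varepsilon-h(X)\le g(x_j)\},$$
where $w_j\ge0$, $\sum w_j^2\le1$ and $t\in I$. These functions are bounded by one and are supported on a fixed compact set, near which $p$ is bounded. Their second moments are at most $K/N$.

Let $0<\eta\le1$. Round each $w_j$ up and down to a multiple of $\eta N^{-1/2}$. By comparing volumes, there are at most $(K/\eta)^N$ outcomes. Approximate $h$, $g|_I$ and $t$ by elements of uniform $\delta$-nets, where $\delta=\eta^2/(K_0N)$. These nets have at most $\exp(K\delta^{-1/\beta})$ elements (Van der Vaart and Wellner (1996), Theorem 2.7.1).

Form an upper bracket from the upper weights, moving each end point that depends on $(h,g,t)$ outwards by $(B+2)\delta$. Form a lower bracket in the opposite way. Since $g'\ge1/B$, for large $K_0$ no point lies in more than three of the enlarged intervals. The squared $L^2(P)$ size of a bracket is therefore at most $K(\eta^2/N+\delta)\le K\eta^2/N$. As $\beta\ge2$, the bracketing numbers satisfy
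$$\log N_{[\,]}(K\eta N^{-1/2})\le N\log(K/\eta)+K(N/\eta^2)^{1/2}\le KN/\eta .$$
The bracketing integral up to $KN^{-1/2}$ is thus bounded uniformly in $N$.

Lemma 3.4.2 of the same book applies to functions bounded by one with second moments below $\varsigma^2$. If $\mathcal J$ is the bracketing integral up to $\varsigma$, it bounds the expected supremum of the empirical process by $K\mathcal J\{1+\mathcal J/(\varsigma^2n^{1/2})\}$. Here this is at most $K(1+Nn^{-1/2})=O(1)$, which proves (A.12).

At $(m,g_0)$ we have $A=0$ and $\|\hat A\|_\infty=O_P(n^{-1/2})$. The criterion (2.1) is therefore $O_P((N/n)^{1/2})$ at the truth, and hence also at $(\hat m,\hat g)$.

*Step 2: consistency.* The sets $\{X\le s,\ \varepsilon\le e+h(X)\}$ form a Glivenko–Cantelli class. Indeed, they have finite $L^1$ bracketing numbers, because $2\mathcal M$ is totally bounded in the uniform norm and $E\sup_yP(|\varepsilon-y|\le\delta\,|X)\to0$ as $\delta\to0$. Hence $\|A_{\hat m,\hat g}\|_\infty=o_P(1)$.

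Consider any deterministic sequence $(h_n,g_n)$ whose asymmetries $A_n$ tend to zero uniformly. Pass to a subsequence along which $h_n\to h$ uniformly. Let $F_n$ be the distribution function of $\varepsilon-h_n(X)$, and let $C_n$ be the copula of $(X,\varepsilon-h_n(X))$. Since $g_n(1)=\infty$, we have
$$A_n(1,t)=F_n(g_n(t))-F_X(t).$$
Copulas are Lipschitz, so $|C_n(u,v)-C_n(v,u)|\le3\|A_n\|_\infty$. The limit of $C_n$ is the copula of $(X,\varepsilon-h(X))$, which is therefore exchangeable. By identification, $h$ is a constant $b$.

It follows that $F_n\to F(\cdot+b)$ uniformly, and so $g_n+b\to g_0$ uniformly on $I$. By the Arzelà–Ascoli theorem, this convergence also holds in $C^1(I)$. This proves (a), and it shows that $\|\hat g+\hat b-g_0\|_{(1)}=o_P(1)$ on $I$.

*Step 3: the rate.* By Step 1, $D_N(A_{\hat m,\hat g})=O_P((N/n)^{1/2})$. By Step 2, Lemma A.3 applies to $(\hat m-m-\hat b,\ \hat g+\hat b)$ with probability tending to one. Together with (A.5), this gives
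$$\|\hat m-m-\hat b\|_{L^2(I)}=O_P\big((N/n)^{1/2}+N^{-\beta}\big),$$
which is (b). ∎

**Proof of Theorem 3.5.** We may again take $X$ uniform, with window $\bar I$. Put $H_\theta(s,e)=P(X\le s,\ Y-\theta^\top\psi(X)\le e)$, and let $g_\theta$ be the inverse of $H_\theta(1,\cdot)$. By (A5)(ii), dominated convergence and the implicit function theorem, $g_\theta(t)$ and $C_\theta(s,t)=H_\theta(s,g_\theta(t))$ are continuously differentiable in $(\theta,s,t)$ for $0<s,t<1$.

The derivative of $C_\theta$ at $\theta_0$ in a direction $\xi$ is
$$G(s,t)=\int_0^sp(r,g_0(t))\{h(r)+\kappa(t)\}\,dr,\qquad h=\xi^\top\psi,\quad\kappa=\xi^\top\partial_\theta g_\theta|_{\theta_0}.$$
Suppose that $G$ is symmetric. For $0<s_1<s_2<1$, the function $G(s_2,t)-G(s_1,t)=G(t,s_2)-G(t,s_1)$ is $C^1$ in $t$, so $\kappa$ is $C^1$. Differentiating in $t$ and $s_2$ gives (A.6). By (R)(ii) and (A5)(i), $\xi=0$. Hence the components of $\dot\Delta$ are linearly independent.

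With $d=\|(\theta-\theta_0)^\top\psi\|_\infty$, we have $|g_\theta-Q|\le d$, and so $|C_\theta-C|\le4\|f\|_\infty d$. Thus $\dot\Delta$ is bounded and $\Gamma$ is nonsingular. By dominated convergence,
$$\|\Delta_\theta-(\theta-\theta_0)^\top\dot\Delta\|_2=o(\|\theta-\theta_0\|).\tag{A.13}$$

The rest combines the usual linearization of the empirical copula (see Segers (2012)) with the argument of Pakes and Pollard (1989). Let $\nu_n(\theta,s,t)$ be the empirical process indexed by the sets $\{X\le s,\ Y-\theta^\top\psi(X)\le g_\theta(t)\}$. These form a VC class, so $\nu_n$ is uniformly $O_P(1)$ and asymptotically equicontinuous. Write
$$\hat C_\theta(s,t)=C_\theta(\hat s,\hat t)+n^{-1/2}\nu_n(\theta,\hat s,\hat t),$$
where $\hat s$ and $g_\theta(\hat t)$ are the marginal empirical quantiles. Uniformly in $(\theta,s,t)$,
$$n^{1/2}(\hat s-s)=-\nu_n(\theta,s,1)+o_P(1),\qquad n^{1/2}(\hat t-t)=-\nu_n(\theta,1,t)+o_P(1).$$
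In particular, $\sup_\theta\|\hat C_\theta-C_\theta\|_\infty=O_P(n^{-1/2})$, and so $\|\Delta_{\hat\theta}\|_2=O_P(n^{-1/2})$. The continuous function $\|\Delta_\theta\|_2$ vanishes only at $\theta_0$. Hence $\hat\theta$ is consistent, and (A.13) gives $\hat\theta-\theta_0=O_P(n^{-1/2})$.

For any random $\theta_n$ tending to $\theta_0$ in probability, the same expansions show that
$$n^{1/2}(\hat C_{\theta_n}-C_{\theta_n})(s,t)=\nu_n(\theta_0,s,t)-\partial_sC\,\nu_n(\theta_0,s,1)-\partial_tC\,\nu_n(\theta_0,1,t)+o_P(1),$$
uniformly on compact subsets of $(0,1)^2$. This also holds in $L^2$, since all terms are uniformly $O_P(1)$. Call the leading term $\mathbb C_n$, and put $Z_n(s,t)=\mathbb C_n(s,t)-\mathbb C_n(t,s)$. If $\theta_n-\theta_0=O_P(n^{-1/2})$, then in $L^2$
$$n^{1/2}\hat\Delta_{\theta_n}=Z_n+n^{1/2}(\theta_n-\theta_0)^\top\dot\Delta+o_P(1).$$
Compare (2.2) at $\hat\theta$ and at $\theta_n^*=\theta_0-n^{-1/2}\Gamma^{-1}\iint\dot\Delta Z_n$, which minimizes the norm of the leading term. This gives $n^{1/2}(\hat\theta-\theta_n^*)=o_P(1)$. Finally, $\iint\dot\Delta Z_n$ is a normalized sum of bounded i.i.d. vectors with mean zero and covariance $V$. The central limit theorem completes the proof. ∎
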